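# POLYNOMIAL SIMPLEX PIVOT SEQUENCES FOR NETWORK FLOW PROBLEMS WITH A FIXED NUMBER OF SIDE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear programs in $n$ variables whose constraint matrix differs from that of a network, with or without gains, by an arbitrary real matrix of rank at most $k$, where $k\ge1$. We prove that if such a program has an optimal solution, then every feasible basis is joined to an optimal basis by $n^{O(\log(k+1))}$ primal simplex pivots, degenerate pivots included. For fixed $k$ this is a polynomial bound independent of the numerical data. It applies to minimum cost balanced flows, to flows with $k$ equal-flow sets, and to two-stage stochastic network programs with $k$ first-stage variables. The theorem asserts that the pivots exist; it does not give a polynomial-time rule for selecting them. We also prove Zimmermann's conjecture that the maximum balanced integral flow problem is NP-hard.

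## 1. Introduction

A side variable of a network flow problem is a variable whose column in the constraint matrix is arbitrary. The balanced flows of M. Minoux [16] give a basic example. Every arc-flow is bounded by a proportion of the total flow value, so that this one variable enters a constraint on every arc. W. Cui [4] gave a network simplex method for maximizing a balanced flow and proved it finite, while remarking how little was known about the complexity of such methods. Simplex methods have also been designed for equal flow problems [1], [3] and for general programs with an embedded network [7].

For pure networks the complexity question was answered by J. B. Orlin [18], who found a primal pivot rule with a strongly polynomial number of pivots. For one side constraint, M. Holzhauser, S. O. Krumke and C. Thielen [8] obtained a pseudo-polynomial bound. There are also diameter bounds polynomial in the subdeterminants or in related condition numbers [2], [5], but a single side variable can make these numbers arbitrarily large. The strongly polynomial bound of B. Natura [17] concerns circuit steps, which need not follow edges. For an arbitrary objective and even one side variable, the best bound on simplex paths known to us is the general bound $n^{O(\log n)}$ of G. Kalai [9] and of Kalai and D. J. Kleitman [10]. Its refinements for the diameter, most recently [13], keep an exponent of logarithmic order.

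We show that the exponent $\log n$ can be replaced by the logarithm of the number of side variables. More generally, it can be replaced by $\log(k+1)$, where $k\ge 1$ bounds the rank of the difference between the constraint matrix and a matrix with at most two nonzero entries per column (Theorem 2.1 and Lemma 2.1). Thus for fixed $k$ these programs have simplex paths of strongly polynomial length, and their feasible regions satisfy the polynomial Hirsch conjecture. For $k=n$ we recover Kalai's bound, up to the constant in the exponent.

The proof is geometric. Once the side variables are fixed, only a few facets of a given face can be tight. A counting argument of fractional Helly type then shows that, if a face has many facets, most $2k$-tuples of them have no common point. The Kalai–Kleitman recursion, which normally descends through all dimensions, can therefore be stopped after $2k$ steps. We alternate this with a second recursion that lowers the dimension by fixing many facets at once.

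The result has three limitations. The proof selects pivots by exhaustive search. The constant in the exponent is large. Finally, the network matrix cannot be replaced in our proof by an arbitrary totally unimodular matrix.

Cui [4] also records a conjecture of U. Zimmermann [19] that the maximum balanced integral flow problem is NP-hard. In Section 5 we prove that it is NP-complete even to decide whether the optimal value is positive.

## 2. Network Flow Problems with Side Variables

Let $M$ be a real matrix with $n\ge2$ columns, let $f$ be a linear function, and let $0<u_j\le\infty$ for $j=1,\dots,n$. We study the problem

$$
(LP)\qquad \text{Maximize } f(x)\quad\text{subject to}\quad Mx=b,\quad 0\le x\le u .
$$

A *basis structure* $(B,L,U)$ consists of a maximal linearly independent set $B$ of columns and a partition of the other variables into those at their lower bounds and those at finite upper bounds. It is *feasible* if the resulting basic solution satisfies the bounds.

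A *pivot* chooses a nonbasic variable whose reduced cost is strictly improving and moves it until some variable blocks further motion. The step may have length zero. One of the blocking variables, possibly the entering variable itself, becomes nonbasic. A feasible basis structure is *optimal* if no reduced cost is improving.

For a matrix $N$ and a set $J$ of columns, put

$$
K_J=\{\xi \mid N\xi=0,\ \ \xi_j=0\ (j\in J)\}. \tag{2.1}
$$

We say that $N$ has *density at most* $D$, where $D\ge1$, if for every $J$ the coordinate functions that do not vanish identically on $K_J$ fall into at most $D\dim K_J$ classes of functions proportional on $K_J$.

**Lemma 2.1.** (i) A matrix with at most two nonzero entries in each column has density at most 3.

(ii) A block-diagonal matrix with at most $D$ columns in each block has density at most $D$.

*Proof:* To prove (i), delete the columns whose coordinates vanish on $K_J$. Every nonzero row then has at least two nonzero entries. Call a row *short* if it has exactly two, and *long* if it has more. Regard the short rows as edges joining pairs of columns, and let $q$ be the number of components of this graph.

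The coordinates within a component are proportional and not identically zero on $K_J$. Hence there are at most $q$ classes, and the solution space of the short rows has dimension exactly $q$. A component with $p$ columns contains at least $p-1$ short rows, so at most $2p-2(p-1)=2$ of its nonzero entries lie in long rows. There are thus at most $2q/3$ long rows, and $\dim K_J\ge q/3$.

In (ii), $K_J$ is a direct sum over the blocks, and at most $\dim K_J$ of the summands are nonzero. □

Our main result, proved in Section 4, is the following.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. Let $M=N+Q$, where $N$ has density at most $D$ and $Q$ has rank at most $k$, for an integer $k\ge1$. If (LP) has an optimal solution, then from every feasible basis structure there is a sequence of at most

$$
n^{C\log(2Dk)} \tag{2.2}
$$

pivots ending in an optimal basis structure. Consequently (2.2) also bounds the diameter of the feasible region.

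We list four cases in which (2.2) is polynomial for fixed $k$.

(a) *Minimum cost balanced flows.* Consider flows $\varphi$ in a network with arbitrary supplies, capacities, costs and gains. Let $z_1,\dots,z_k$ be the flows on $k$ designated arcs, and impose on any of the arcs $a$ the constraint

$$
\varphi(a)\le\sum_{i=1}^k\alpha_i(a)z_i+\beta(a). \tag{2.3}
$$

Add a slack variable to (2.3). For each non-designated arc $a$, use this equation to eliminate $\varphi(a)$ from the conservation equation at the tail of $a$. Row operations do not change bases or pivots. Afterwards only the columns of $z_1,\dots,z_k$ can have more than two nonzero entries, and we put these columns into $Q$. The problem of [4] is the case in which $k=1$ and the objective is $z_1$ itself.

(b) *Equal and proportional flows.* Suppose that on each of $k$ disjoint sets of arcs the flows must be equal, or in given positive ratios. Each set is represented by one side variable.

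(c) *Two-stage stochastic programs.* Suppose that there are $k$ first-stage variables and finitely many scenarios, each with a generalized network as its recourse problem. The numbers and sizes of these networks are unrestricted, and $n$ counts the variables of all scenarios.

(d) *Block-structured programs.* By Lemma 2.1 (ii), the theorem applies to any number of blocks of bounded size joined by $k$ linking rows and columns, all with arbitrary real entries.

In each case an additional side constraint raises $k$ by at most one.

## 3. Short Monotone Paths

### 3.1 Faces and exits

Throughout this section, $P$ is a pointed $d$-dimensional polyhedron defined by a finite set $E$ of inequalities. We assume that $P$ is *simple*, meaning that exactly $d$ inequalities are tight at each vertex, and that $f$ is bounded above on $P$. A path along edges is *monotone* if $f$ strictly increases on every edge.

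For a nonempty face $F$, let $E(F)$ be the set of inequalities tight at some but not all points of $F$. We call them the *facets of* $F$. For a vertex $v$ of $F$, let $I_F(v)$ be the set of facets of $F$ tight at $v$. Write $F_S$ for the part of $F$ on which all members of $S$ are tight, and $f^*(F)$ for the maximum of $f$ on $F$. Simplicity gives

$$
|I_F(v)|=\dim F,\qquad \dim F_S=\dim F-|S|,\qquad I_{F_S}(v)=I_F(v)-S \tag{3.1}
$$

for $S\subseteq I_F(v)$. A vertex that is not optimal in $F$ has a strictly better neighbor in $F$.

We call $P$ *$(k,\Delta)$-sparse*, where $k,\Delta\ge1$, if there is a linear map $\pi$ into $\mathbb R^k$ such that

$$
|\{e\in E(F)\mid y\in\pi(F_e)\}|\le\Delta\dim F \tag{3.2}
$$

for every nonempty face $F$ and every $y\in\mathbb R^k$.

This condition does not bound the total number of facets of a face, and for our applications it must not. If a network consists of a path of $p$ arcs and one more arc from the source to the sink, its balanced flows can form a polygon with more than $p$ sides.

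Given $H\subseteq E$, a vertex $v$ of $F$ is an *exit for* $(F,H)$ if it is optimal in $F$ or if $I_F(v)\not\subseteq H$. For real $r,m\ge0$, let $h(r,m)$ be the least integer $t$ with the following property:

> Whenever $\dim F\le r$ and $|H|\le m$, every vertex of $F$ is joined to an exit for $(F,H)$ by a monotone path in $F$ with at most $t$ vertices.

The function $h$ is nondecreasing in both arguments. If $\dim F>|H|$, every vertex of $F$ is an exit. Writing $h(m)=h(m,m)$, we therefore have

$$
h(r,m)\le h(m),\qquad\text{and}\qquad h(m)=1\ \text{ for } m<1. \tag{3.3}
$$

The exits for $(P,E)$ are the optimal vertices, so our task is to bound $h(|E|)$.

Both recursions below follow the pattern of [9], [10]. We explore the vertices that can be reached quickly, optimize over the best face found, and then step above that face. We count vertices of paths rather than edges so that this last step needs no separate term.

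### 3.2 Reducing the dimension

The first lemma does not use sparsity.

**Lemma 3.1.** For every $m>0$ and every integer $\lambda\ge1$,

$$
h(m)\le 2^{4\lambda^2}\,h(2m/2^\lambda,\ m). \tag{3.4}
$$

*Proof:* Fix $H$ with $|H|\le m$, and put

$$
\rho=m/2^\lambda,\qquad \tau=\rho/\lambda,\qquad \eta=\tau^2/m,\qquad t=h(2\rho,m).
$$

For $0\le i\le\lambda$ and $Y\subseteq E$, call a vertex $w$ of a face $F$ an *$i$-target for* $(F,Y)$ if it is an exit for $(F,H)$ or if $|I_F(w)-Y|>i\tau$.

For an integer $q\ge0$, let $g(i,q)$ be the least integer with the following property. Whenever $\dim F\le2\rho+q\eta$ and $|Y|\le m/2^i$, every vertex of $F$ is joined to an $i$-target for $(F,Y)$ by a monotone path in $F$ with at most $g(i,q)$ vertices.

If $\dim F\le2\rho$, an exit can be reached with $t$ vertices. If $\dim F>2\rho$ and $|Y|\le\rho$, every vertex has more than $\rho=\lambda\tau$ facets outside $Y$. Hence

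$$
g(i,0)\le t,\qquad g(\lambda,q)\le t. \tag{3.5}
$$

We claim that for $i<\lambda$ and $q\ge1$,

$$
g(i,q)\le 2g(i+1,q)+g(i,q-1). \tag{3.6}
$$

Let $F$, $Y$ and a starting vertex $v$ be given. Let $R$ be the set of ends of monotone paths in $F$ that start at $v$ and have at most $g(i+1,q)$ vertices. We may assume that $R$ contains no $i$-target for $(F,Y)$.

We build a set $X\subseteq Y$, beginning with $X=\emptyset$. As long as $|X|\le m/2^{i+1}$, the set $R$ contains an $(i+1)$-target for $(F,X)$. This vertex is not an exit for $(F,H)$, so it has more than $(i+1)\tau$ facets outside $X$. It has at most $i\tau$ facets outside $Y$, and hence more than $\tau$ in $Y-X$. Add these to $X$. The process ends with vertices $v_1,\dots,v_p\in R$ such that

$$
1\le p\le m/\tau,\qquad X\subseteq\bigcup_{j=1}^p I_F(v_j),\qquad |Y-X|\le m/2^{i+1}. \tag{3.7}
$$

Among all pairs $(j,S)$ with $S\subseteq I_F(v_j)$ and $|S|\ge\eta$, choose one maximizing $f^*(F_S)$. Such pairs exist because $|I_F(v_1)|>\tau\ge\eta$. Walk from $v$ to $v_j$. Since $\dim F_S\le2\rho+(q-1)\eta$, we can continue within $F_S$ to an $i$-target $w$ for $(F_S,Y)$, using at most $g(i,q-1)$ vertices.

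If $w$ is an $i$-target for $(F,Y)$, we are done. Otherwise, as $I_{F_S}(w)\subseteq I_F(w)$, the vertex $w$ is optimal in $F_S$ but not in $F$. Move to a better neighbor in $F$. From there walk to an $(i+1)$-target $w'$ for $(F,Y-X)$, using at most $g(i+1,q)$ vertices.

We have $f(w')>f^*(F_S)$. By the choice of $S$, the set $I_F(w')$ therefore has fewer than $\eta$ members in common with each of $I_F(v_1),\dots,I_F(v_p)$. By (3.7),

$$
|I_F(w')\cap X|<p\eta\le\tau .
$$

Thus either $w'$ is an exit for $(F,H)$, or $|I_F(w')-Y|>(i+1)\tau-\tau=i\tau$. This proves (3.6).

For $a\ge1$ and $q\ge1$ we have $2(2q+1)^{a-1}+(2q-1)^a\le(2q+1)^a$. Induction using (3.5) and (3.6) now gives

$$
g(i,q)\le(2q+1)^{\lambda-i}\,t .
$$

Take $i=0$, $Y=H$ and $q=m/\eta=\lambda^24^\lambda$. The $0$-targets for $(F,H)$ are exactly the exits, and all faces of dimension at most $m$ are covered. Since $2q+1\le2^{4\lambda}$, we obtain (3.4). □

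### 3.3 Reducing the number of facets

The next lemma is a counting form of the fractional Helly theorem of M. Katchalski and A. Liu [11]. The use of an extreme point of the intersection is standard; see [14, Chapter 8].

**Lemma 3.2.** Let $P$ be $(k,\Delta)$-sparse. Let $\dim F\le r$ and $H\subseteq E(F)$, with $|H|\le m$ and $m\ge36\Delta r>0$. Then fewer than $(m/3)^{2k}$ sequences $(e_1,\dots,e_{2k})$ of members of $H$ are tight at a common point of $F$.

*Proof:* For such a sequence, the polyhedra $C_i=\pi(F_{e_i})\subseteq\mathbb R^k$ have a common point. Let $y$ be their unique common point of least Euclidean norm.

We claim that $y$ is also the point of least norm in the intersection of some $k$ of the $C_i$. This is clear if $y=0$. Otherwise, the $C_i$ and the open ball of radius $\|y\|$ about the origin have no common point. By Helly's theorem, some $k+1$ of these convex sets have no common point. The ball must be one of them, and the claim follows.

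We can therefore specify the sequence by first giving $k$ positions and their entries, which determine $y$, and then giving the remaining $k$ entries. By (3.2), each remaining entry has at most $\Delta r$ possible values. The number of sequences is at most

$$
\binom{2k}{k}m^k(\Delta r)^k<(4m\Delta r)^k\le(m/3)^{2k}. \qquad\square
$$

**Lemma 3.3.** If $P$ is $(k,\Delta)$-sparse and $m\ge36\Delta r>0$, then

$$
h(r,m)\le4k\,h(r,\ 2m/3). \tag{3.8}
$$

*Proof:* Fix $F$ and $H$ with $\dim F\le r$ and $|H|\le m$. We may assume $H\subseteq E(F)$. Put $t=h(r,2m/3)$.

Call a sequence $\sigma$ of distinct members of $H$ *admissible* if $F_\sigma\ne\emptyset$. An admissible sequence of length $i\le2k$ is *light* if it is an initial segment of fewer than $(m/3)^{2k-i}$ admissible sequences of length $2k$. We note three facts.

(i) The empty sequence is light, by Lemma 3.2.

(ii) No sequence of length $2k$ is light.

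(iii) If $\sigma$ is light, then fewer than $m/3$ of its admissible one-term extensions $\sigma e$ fail to be light. This follows by summing the numbers of completions over $e$.

We prove the following statement by downward induction on $i$.

> If $\sigma$ is light and has length $i$, then every vertex of $F_\sigma$ is joined to an exit for $(F_\sigma,H)$ by a monotone path in $F_\sigma$ with at most $2(2k-i)t$ vertices.

For $i=2k$ the statement is vacuous by (ii). For $i=0$ it gives (3.8) by (i).

Let $i<2k$, put $G=F_\sigma$, and let $v$ be a vertex of $G$. Let $R$ be the set of ends of monotone paths in $G$ that start at $v$ and have at most $t$ vertices. We may assume that $R$ contains no exit for $(G,H)$. Then

$$
X=\bigcup_{w\in R}I_G(w)
$$

is a subset of $H$, and $R$ contains no exit for $(G,X)$. The definition of $t$ forces $|X|>2m/3$. By (iii), the set $X'=\{e\in X\mid\sigma e\text{ is light}\}$ has more than $m/3$ members.

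Choose $e\in X'$ maximizing $f^*(G_e)$, and walk to a vertex of $R$ lying in $G_e$. By induction we can continue within $G_e$ to an exit $w$ for $(G_e,H)$, using at most $2(2k-i-1)t$ vertices.

If $w$ is an exit for $(G,H)$, we are done. Otherwise $w$ is optimal in $G_e$ but not in $G$, and we move to a better neighbor in $G$. Since $|H-X'|\le2m/3$, a further path with at most $t$ vertices leads to an exit $w'$ for $(G,H-X')$.

We have $f(w')>f^*(G_e)$, so no member of $X'$ is tight at $w'$. Hence $w'$ is an exit for $(G,H)$. The whole path has at most $t+2(2k-i-1)t+t=2(2k-i)t$ vertices. □

Combining the two reductions, we obtain the following.

**Theorem 3.1.** Let $P$ be a simple pointed $(k,\Delta)$-sparse polyhedron defined by $m\ge1$ inequalities, and let $f$ be bounded above on $P$. Put $\ell=\lceil\log_2\max\{72\Delta,4k\}\rceil$. Then every vertex of $P$ is joined to an optimal vertex by a monotone path with at most $(2^\ell m)^{18\ell}$ vertices.

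*Proof:* Let $\mu\ge1$ and $r=2\mu/4^\ell$. Lemma 3.1 with $\lambda=2\ell$ gives

$$
h(\mu)\le2^{16\ell^2}h(r,\mu).
$$

Since $36\Delta r\le\mu/2^\ell$, Lemma 3.3 can be applied repeatedly until the second argument falls below $\mu/2^\ell$. This takes at most $2\ell$ applications, because $(2/3)^2<1/2$. Each costs a factor $4k\le2^\ell$. Using (3.3), we get

$$
h(\mu)\le2^{18\ell^2}\,h(\mu/2^\ell). \tag{3.9}
$$

Starting from $\mu=m$, the argument drops below 1 after at most $1+(\log_2m)/\ell$ applications of (3.9). Hence $h(m)\le(2^\ell m)^{18\ell}$. □

## 4. From Monotone Paths to Pivot Sequences

We return to (LP) with $M=N+Q$ as in Theorem 2.1, and fix a feasible starting basis structure. To deal with degeneracy, choose $b'$ in the column space of $M$ such that:

(i) the starting structure is feasible for $b'$;

(ii) for $b'$, no basic variable of any basis structure equals one of its bounds;

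(iii) every basis structure that is feasible for $b'$ is feasible for $b$.

Such a choice is possible. The right-hand sides for which the starting basic variables lie strictly between their bounds form a relatively open set with $b$ in its closure. Condition (iii) holds in a neighborhood of $b$, and (ii) excludes finitely many hyperplanes.

Let $P=\{x\mid Mx=b',\ 0\le x\le u\}$. By (i) and (ii), this is a simple pointed polyhedron in the affine space $Mx=b'$, defined by at most $2n$ inequalities. It has the same recession cone as the feasible region of (LP), so $f$ is bounded above on it.

**Lemma 4.1.** $P$ is $(k,\,3D(k+1)^2)$-sparse.

*Proof:* Take $\pi(x)=Qx$, identifying the range of $Q$ with a subspace of $\mathbb R^k$. A face of dimension zero has no facets. Let $F$ be a face of dimension $r\ge1$, let $J$ be the set of variables held at a bound throughout $F$, and let $\Phi=F\cap\pi^{-1}(y)$ be a nonempty fiber.

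The direction space of $F$ is $W=\{\xi\mid M\xi=0,\ \xi_j=0\ (j\in J)\}$. Since $M=N+Q$, we have, in the notation of (2.1),

$$
W_0:=W\cap\ker Q=K_J\cap\ker Q. \tag{4.1}
$$

Thus $W_0$ has codimension at most $k$ in both $W$ and $K_J$. In particular $\dim K_J\le r+k$. The difference of any two points of $\Phi$ lies in $W_0$.

The slack of each inequality has linear part $x_j$ or $-x_j$. Put two inequalities in the same group if their linear parts are positive multiples of each other on $K_J$. Counting the group with zero linear part, there are at most $2D(r+k)+1$ groups.

Consider the facets of $F$ that belong to one group and meet $\Phi$. The slacks $s,s'$ of any two of them satisfy $s'=\gamma s+\delta$ on $\Phi$, with $\gamma>0$. Both slacks have minimum zero on $\Phi$, so $\delta=0$. All these facets are therefore tight at a common point of $F$.

By simplicity, their linear parts are linearly independent on $W$. On $W_0$ they span a space of dimension at most one. Hence there are at most $k+1$ of them. The number of facets of $F$ meeting $\Phi$ is thus at most

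$$
(k+1)\bigl(2D(r+k)+1\bigr)\le3D(k+1)^2r. \qquad\square
$$

*Proof of Theorem 2.1:* We may assume $D\le n$ and $k\le n$. By Lemma 4.1 and Theorem 3.1, the starting vertex of $P$ is joined to an optimal vertex by a monotone path with at most $(2^{\ell+1}n)^{18\ell}$ vertices, where

$$
\ell=\lceil\log_2(216D(k+1)^2)\rceil .
$$

This is at most (2.2) for an absolute constant $C$. By (ii), the path is a sequence of pivots for $b'$, and its last basis structure has no improving reduced cost.

We check that the same sequence is valid for $b$. All its basis structures are feasible by (iii). Reduced costs and pivot directions do not depend on the right-hand side. Two consecutive basic solutions for $b$ differ by a multiple of the pivot direction, and this multiple is nonnegative because the entering variable stays within its bounds. At the second solution, the leaving variable is at the bound toward which that direction moves it, so it is blocking. Every step is therefore a pivot for $b$, and the last structure is optimal.

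For the diameter, choose $f$ so that a prescribed vertex is its unique maximizer. Each pivot either stays at a vertex or traverses an edge. □

## 5. The Maximum Balanced Integral Flow Problem

Consider a source-to-sink network with nonnegative integral functions $c$ and $\beta$ and nonnegative rational balancing rates $\alpha$ on its arcs. A *balanced integral flow* is an integral flow $\varphi$ whose value $z$ satisfies, on every arc $a$,

$$
0\le\varphi(a)\le\min\{c(a),\ \lfloor\alpha(a)z\rfloor+\beta(a)\}. \tag{5.1}
$$

Cui [4] showed that $z$ can be maximized in polynomial time when $\alpha$ is constant. The closest hardness results known to us are those of F. Eisenbrand and T. Rothvoß [6], for problems that also involve rounded multiples of a single integer. Here the network structure permits a direct reduction.

**Theorem 5.1.** With the data written in binary, it is NP-complete to decide whether there is a balanced integral flow of positive value. This holds even if $\beta=0$ and the network is a series of bundles, each of at most five parallel arcs. Hence, unless P = NP, the maximum value cannot be approximated within any factor in polynomial time.

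*Proof:* The flow is a certificate, so the problem is in NP. We reduce from the problem of deciding whether a graph on the vertices $1,\dots,q$ has a vertex cover of size at most $\kappa$, where $1\le\kappa\le q$. By adding isolated vertices we may assume that $q$ is large.

By Chebyshev's estimate there are $\Omega(q^3/\log q)$ primes below $q^3$. They lie in $O(q\log q)$ intervals of the form $[2^{i/q},2^{(i+1)/q})$. One of these intervals therefore contains $q$ primes $p_1<\dots<p_q$, which can be found in polynomial time. Put $Z=p_q^\kappa$. Since $(p_q/p_1)^\kappa<2\le p_1$, we have $Z<p_1^{\kappa+1}$. Thus a product of distinct $p_i$ is at most $Z$ if and only if it has at most $\kappa$ factors.

The first bundle consists of two arcs of rate $1/2$ and capacity $Z$. It can carry a positive integral value $z$ if and only if $z=2w$ for an integer $w$ with $1\le w\le Z$.

For each edge $\{i,j\}$ of the graph, add in series a bundle of five arcs. One has rate 1 and capacity 1. The other four have capacity $Z$ and rates

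$$
\frac1{2p_i},\qquad\frac{p_i-1}{2p_i},\qquad\frac1{2p_j},\qquad\frac{p_j-1}{2p_j}.
$$

Observe that

$$
\lfloor w/p\rfloor+\lfloor w-w/p\rfloor=
\begin{cases}w&\text{if }p\text{ divides }w,\\ w-1&\text{otherwise.}\end{cases} \tag{5.2}
$$

For $1\le w\le Z$, this bundle can therefore carry the value $2w$ if and only if $p_i$ or $p_j$ divides $w$.

A balanced integral flow of positive value thus exists if and only if, for some $w$ with $1\le w\le Z$, the set $\{i\mid p_i\text{ divides }w\}$ is a vertex cover. By the choice of $Z$, this happens if and only if there is a vertex cover of size at most $\kappa$. □

The reduction needs large capacities, since trying every value of $z$ solves the problem in pseudo-polynomial time.

It also needs an unbounded number of distinct rates. Suppose that the only rates are $\alpha_1,\dots,\alpha_p$, with $p$ fixed. Introduce integer variables $z$ and $y_i\le\alpha_iz$, and replace $\lfloor\alpha_iz\rfloor$ in (5.1) by $y_i$. By the integrality theorem for flows, the arc-flows may then be treated as real variables. H. W. Lenstra's theorem [12], that mixed integer linear programs with a fixed number of integer variables are solvable in polynomial time, now applies. This is the analogue for balanced flows of a result of C. A. Meyers and A. S. Schulz [15] on integer equal flows.
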